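# Temporal Difference Learning When the Heavy Tail Comes from the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust temporal difference (TD) learning treats a heavy-tailed reward as a bounded signal plus heavy-tailed noise. In queues and retransmission protocols, however, large rewards come from rare states, and the features needed to represent the value function are heavy-tailed too. We study on-policy linear value prediction when rewards and features have only a stationary moment of order $1+p$, where $p\in(0,1]$. For $p<1$, we construct two processes with opposite value functions whose semi-gradients have exactly the same distribution. No method that processes independent semi-gradients is therefore consistent, however it clips them, and the feature moment needed to restore consistency is exactly $1+1/p$. Normalizing the features fails as well. We then give a least-squares TD method whose eligibility vectors are learned online by Blackwell's approachability rule. Its error is $\mathcal O(T^{-\frac{p}{1+p}})$ in general and $\mathcal O(T^{-\frac{2p}{1+p}})$ for full-rank features. The bounds are dimension-free and, for iid transitions, minimax optimal up to universal constants. A natural actor-critic built on this method needs $\tilde{\mathcal O}(\varepsilon^{-4-\frac2p})$ samples.

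## 1 Introduction

A reward can be heavy-tailed because of noise or because of the state in which it is collected. Cayci and Eryilmaz [1] studied the first case. They assumed bounded features, bounded mean rewards and a uniform bound on the conditional $(1+p)$-th moment of the reward. Their Robust TD learning discards semi-gradients that exceed a growing radius, and it attains mean squared error $\mathcal O(T^{-p/(1+p)})$.

In the second case, the mean reward $r(X)$ itself may have infinite variance under the stationary distribution. Since $r=\mathcal V-\gamma\mathcal P\mathcal V$, the value function $\mathcal V$ then has infinite variance, and so does every feature vector that represents it. The stability theory of on-policy TD learning [2] rests on a contraction in $L^2$, which is no longer available. This leads to the following question:

> *Can temporal difference learning be made robust when the heavy tail belongs to the state?*

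We show that it can, at the rate of [1], but not by any treatment of the semi-gradient. The vector that multiplies the TD error has to be replaced by one that is learned from the data.

**Example 1 (Binary exponential backoff).** At stage $k$, a transmitter pays a delay $R=2^k$. It then collides and moves to stage $k+1$ with probability $1/3$, and otherwise returns to stage $0$. The stationary probability of stage $k$ is proportional to $3^{-k}$, so the moments of $R$ are finite exactly below order $\log_2 3$. The value function is linear in $\Phi(k)=(2^k,1)$.

For every parameter, the semi-gradient has norm of order $4^k$ on at least one transition out of stage $k$, so it *has no mean*. Capping the stage at $K$ and rescaling the features inflates the bound of [1] by a factor of order $4^K$. Our bounds apply to the uncapped chain for every $p<\log_23-1$.

### 1.1 Applications

**Application (1): Networks and queues.** Retransmission protocols produce power-law delays [3], and Example 1 shows how the protocol's state can carry the tail. Likewise, the stationary workload of an M/G/1 queue has infinite variance as soon as the service time has an infinite third moment.

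**Application (2): Persistent shocks.** Suppose that Pareto shocks $N_t$ decay gradually, so that $X_{t+1}=aX_t+N_t$ with $0<a<1$ and $R_t=X_t$. The value function is affine in the state, and the state inherits the tail of $N_t$.

### 1.2 Main contributions

- **Limits of clipping and normalization.** Below a feature moment of order $1+1/p$, independent semi-gradients may carry no information about the sign of the value function. This threshold is exact (Theorem 4). Normalized features, and all fixed bounded transformations of the features, can also fail to identify it (Theorem 5).
- **Steered LSTD.** We give an algorithm with $\mathcal O(d^2)$ cost per transition that needs only $1+p$ moments. Its expected error bound holds under iid and Markovian sampling, with no step-size, clipping or knowledge of $p$ (Theorem 1).
- **Optimal high-probability bounds.** With dynamic clipping, the algorithm is minimax optimal under iid sampling, jointly in the sample size, confidence, discount factor, moment bound, radius and smallest eigenvalue (Theorems 2 and 6).
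- **Natural actor-critic (NAC).** The sample complexity of Robust NAC in [1] extends to heavy-tailed states (Theorem 3).

### 1.3 Related Work

**Temporal difference learning.** Tsitsiklis and Van Roy [2] allow unbounded features, provided they are square-integrable. Finite-time analyses, from [4] to the recent [5], are built on the mean semi-gradient, which need not exist here. Perdomo et al. [6] show that moment-based estimators can fail to identify the value function *off-policy*. Our counterexamples are on-policy.

**Heavy tails in learning and optimization.** The closest work is [1]. Heavy-tailed rewards are also treated in online and offline reinforcement learning [7, 8]. Unclipped stochastic gradient descent converges in expectation when the gradients have $1+p$ moments [9]. Tajdini et al. [10] obtain optimal rates for regression without a variance, and prediction bounds for arbitrary covariates, under uniform conditional moment bounds. In regression, which is the case $\gamma=0$, large covariates can safely be down-weighted. Theorem 5 shows that bootstrapping removes this option. We know of no earlier rate for value prediction with infinite-variance features.

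**Instruments and test functions.** Least-squares TD (LSTD) is an instrumental-variable method [11], and sign instruments are known in autoregression [12]. General test functions for the Bellman residual appear in [13]. Weights that balance the Bellman flow appear in [14], and learned substitutes for eligibility traces in [15]. Our contribution is an explicit online rule for bounded instruments, and the inequality that makes it work.

**Tools.** The steering principle is Blackwell's [16]. The clipping schedule follows [1, 17], and our concentration argument adapts that of Pinelis [18]. Theorem 6 uses the usual two-point construction [17]. Theorems 4 and 5(a) borrow the mechanism of the two-envelope paradox [19].

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The closed ball of radius $\rho$ is $B_2(0,\rho)$. Throughout, $q=1+p$ and $\gamma\in(0,1)$.

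## 2 Steered LSTD for Value Prediction under Heavy-Tailed States

### 2.1 Value Prediction Problem

Consider a Markov reward process (MRP) on a state space $\mathbb X$, with transition kernel $\mathcal P$ and stationary distribution $\mu$. Given the current state, the reward and the next state are drawn jointly, independently of the past. The value function is $\mathcal V=\sum_{k\ge0}\gamma^k\mathcal P^kr$, where $r$ is the mean reward. For $r\in L^1(\mu)$, it is the unique solution of $\mathcal V=r+\gamma\mathcal P\mathcal V$ in $L^1(\mu)$.

Let $\Phi:\mathbb X\to\mathbb R^d$ be a possibly unbounded feature map. Put $f_\Theta=\langle\Theta,\Phi\rangle$ and $n(x)=\max\{1,\|\Phi(x)\|\}$.

**Objective.** The mean squared error can be infinite at every wrong parameter, so we use
$$
\mathcal E(\Theta)=\mathop{\mathbb E}_{x\sim\mu}\frac{(f_\Theta(x)-\mathcal V(x))^2}{n(x)} .
$$
When $\|\Phi\|\le1$, this is exactly the objective of [1]. In general, Cauchy–Schwarz gives $\|f_\Theta-\mathcal V\|_{L^1(\mu)}^2\le \mathbb E_\mu[n]\,\mathcal E(\Theta)$. Remark 2 treats other weights.

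### 2.2 Steered LSTD Algorithm

For transitions $(X_t,R_t,X_t')$, write $\Phi_t=\Phi(X_t)$ and $\Phi_t'=\Phi(X_t')$. The TD error and the semi-gradient are
$$
e_t(\Theta)=R_t-(\Phi_t-\gamma\Phi_t')^\top\Theta,\qquad g_t(\Theta)=e_t(\Theta)\Phi_t .
$$
We also define
$$
\Lambda_t=\frac{\Phi_t\Phi_t^\top}{n(X_t)},\qquad M_t=|R_t|+2\rho\|\Phi_t\|+\rho\|\Phi_t'\| .
$$

The algorithm replaces the factor $\Phi_t$ in $g_t$ by an eligibility vector $z_t$ with $\|z_t\|\le1$. It chooses these vectors so that the resulting LSTD matrix $\sum_t z_t(\Phi_t-\gamma\Phi_t')^\top$ stays close to the positive semidefinite matrix $(1-\gamma)\sum_t\Lambda_t$. The matrix $Z_t$ records the current discrepancy.

> **Algorithm 1: Steered LSTD**
>
> **Inputs:** number of steps $T$, radius $\rho$, clipping radii $b_t\in(0,\infty]$.
>
> Set $Z_1=0\in\mathbb R^{d\times d}$. For $t=1,\dots,T$:
>
> 1. Set $z_t=Z_t\Phi_t/\|Z_t\Phi_t\|$, or $z_t=0$ if $Z_t\Phi_t=0$.
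> 2. Set $D_t=(1-\gamma)\Lambda_t-z_t(\Phi_t-\gamma\Phi_t')^\top$ and $\chi_t=\mathbf 1\{M_t\le b_t\}$.
> 3. Set $Z_{t+1}=Z_t+\chi_tD_t$.
>
> **Output:** $\hat\Theta\in\arg\min_{\Theta\in B_2(0,\rho)}\|G(\Theta)\|$, where $G(\Theta)=\sum_{t=1}^T\chi_tz_te_t(\Theta)$.

The map $G$ is affine, so the algorithm stores $\mathcal O(d^2)$ numbers and ends with one convex least-squares problem. On a single trajectory, the normalized TD(1) trace $z_t=\gamma z_{t-1}+(1-\gamma)\Phi_t/n(X_t)$ would achieve the same matching by telescoping. Algorithm 1 achieves it from unrelated transitions.

### 2.3 Finite-Time Bounds for Steered LSTD

**Assumption 1 (Stationary moment).** For some $p\in(0,1]$ and $u<\infty$, we have $\mathbb E[M_1^{1+p}]\le u$ when $X_1\sim\mu$.

**Assumption 2 (Sampling).** One of the following holds.

- *2a. IID sampling.* The transitions are independent and $X_t\sim\mu$. We set $\tau=1$.
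- *2b. Markovian sampling.* We have $X_1\sim\mu$ and $X_t'=X_{t+1}$, and $\tau=1+2\sum_{k\ge1}\|\mathcal P^k-\mathbf 1\mu\|_{L^2(\mu)\to L^2(\mu)}$ is finite.

**Assumption 3 (Realizability).** $\mathcal V=f_{\Theta^\star}$ for some $\Theta^\star\in B_2(0,\rho)$.

The setting of [1], where $\|\Phi\|\le1$ and $\mathbb E[|R|^q\mid X]\le u_0$, satisfies Assumption 1 with $u=(u_0^{1/q}+3\rho)^q$. The ergodicity condition used there, $\sup_x\|\mathcal P^k(x,\cdot)-\mu\|_{\mathsf{TV}}\le m\zeta^k$, bounds the operator norm in Assumption 2b by $2\sqrt{m\zeta^k}$, by interpolation between $L^1$ and $L^\infty$.

Let $\Lambda=\mathbb E\Lambda_1$, let $\lambda_{\min}$ be its smallest eigenvalue, and let $\Delta=\hat\Theta-\Theta^\star$. Then
$$
\mathcal E(\hat\Theta)=\Delta^\top\Lambda\Delta\le\min\Big\{2\rho\|\Lambda\Delta\|,\ \frac{\|\Lambda\Delta\|^2}{\lambda_{\min}}\Big\}. \tag{1}
$$
Here and below, a term with a zero denominator is read as $+\infty$.

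**Lemma 1 (Steering inequality).** Let $H=\sum_{t=1}^T(\chi_t\Lambda_t-\Lambda)$. Under Assumptions 1 and 3, every realization satisfies
$$
\|z_te_t(\Theta^\star)\|\le M_t,\qquad \rho\|D_t\|\le M_t,\qquad \rho\|\Lambda_t\|\le M_t/2, \tag{2}
$$
$$
\langle Z_t,D_t\rangle\le\gamma\big(\|Z_t\Phi_t'\|-\|Z_t\Phi_t\|\big), \tag{3}
$$
$$
(1-\gamma)T\|\Lambda\Delta\|\le2\|G(\Theta^\star)\|+2\rho\|Z_{T+1}\|+2\rho(1-\gamma)\|H\|. \tag{4}
$$

*Proof.* The bounds (2) follow from $\|z_t\|\le1$ and $\|\Lambda_t\|\le\|\Phi_t\|$. For (3), combine
$$
\langle Z_t,\Lambda_t\rangle=\frac{\Phi_t^\top Z_t\Phi_t}{n(X_t)}\le\|Z_t\Phi_t\|,\qquad z_t^\top Z_t\Phi_t=\|Z_t\Phi_t\|,\qquad z_t^\top Z_t\Phi_t'\le\|Z_t\Phi_t'\|.
$$
For (4), the definition of $Z_{T+1}$ gives
$$
G(\Theta^\star)-G(\hat\Theta)=\big[(1-\gamma)(T\Lambda+H)-Z_{T+1}\big]\Delta .
$$
Now use $\|G(\hat\Theta)\|\le\|G(\Theta^\star)\|$ and $\|\Delta\|\le2\rho$. ∎

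Inequality (3) takes the place of the $L^2$ contraction. Under iid sampling, its right side has conditional mean zero, because $X_t$ and $X_t'$ have the same law. This uses only a first moment of the features.

**Theorem 1 (Expected error, iid or Markovian sampling).** Under Assumptions 1–3, Steered LSTD with $b_t=\infty$ satisfies
$$
\mathbb E\,\mathcal E(\hat\Theta)\le\Big(\frac{24}{1-\gamma}+6\tau^{\frac p{1+p}}\Big)\frac{\rho\,u^{\frac1{1+p}}}{T^{\frac p{1+p}}}\qquad\text{for all }T\ge1 .
$$

Dynamic clipping gives logarithmic dependence on the confidence level. For $\delta\in(0,1)$, define
$$
L=\log\frac6\delta,\qquad \varepsilon_T(\delta)=\frac{u^{\frac1{1+p}}}{1-\gamma}\Big(\frac LT\Big)^{\frac p{1+p}} .
$$

**Theorem 2 (High-probability bound).** Under Assumptions 1, 2a and 3, Steered LSTD with $b_t=(ut/L)^{\frac1{1+p}}$ satisfies, with probability at least $1-\delta$,
$$
\mathcal E(\hat\Theta)\le\min\Big\{44\rho\,\varepsilon_T(\delta),\ \frac{484\,\varepsilon_T(\delta)^2}{\lambda_{\min}}\Big\}.
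$$

*Proof sketch.* Before clipping, $G(\Theta^\star)$ and $H$ are martingale sums. The process $Z_t$ need not be a martingale, but by (3) its drift never points outward, and this suffices for a radial Lyapunov function. We use $\cosh(\|\cdot\|/b_T)$. The bias and variance of the clipped increments each contribute $\mathcal O(Lb_T)$, so all three terms in (4) are $\mathcal O(Lb_T)$. The claim then follows from (1). Appendix A gives full proofs of both theorems.

**Remark 1.** For bounded features, Theorem 1 recovers the expected error bound of [1] up to a constant factor under iid sampling. For $p<1$, the full-rank rate $T^{-2p/(1+p)}$ is faster than the rate $\tilde{\mathcal O}(T^{-p})$ in [1], and it is reached without knowing $\lambda_{\min}$. The price is $\mathcal O(d^2)$ work per step in place of $\mathcal O(d)$.

**Remark 2 (Other weights).** Let $\mathcal E_\beta$ be the error with $n^\beta$ in place of $n$, for $1-p\le\beta\le1$. Splitting at $n=B\ge1$ gives
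$$
\mathcal E_\beta(\hat\Theta)\le B^{1-\beta}\mathcal E(\hat\Theta)+4\rho^2B^{1-p-\beta}\,\mathbb E_\mu\|\Phi\|^q .
$$
With $B=T^{1/q}$, the same output has error $\mathcal O(T^{-(p+\beta-1)/q})$.

This order is optimal. Take two states with $\Phi(0)=0$, $\Phi(1)=T^{1/q}$, $\mu(1)=1/(4T)$ and $R=\pm(\Phi(X)-\gamma\Phi(X'))$. With probability at least $1/2$, state $1$ is never seen, and guessing the wrong sign costs at least $T^{-(p+\beta-1)/q}/4$. Thus $\beta=1$ is the smallest exponent that permits the rate of [1].

## 3 Natural Actor-Critic for Policy Optimization under Heavy-Tailed States

### 3.1 Policy Optimization Problem

Consider a discounted Markov decision process with finite state and action spaces $\mathbb S$ and $\mathbb A$ and initial distribution $\nu$. Let $\pi^\star$ be an optimal policy and $\mathsf d^\star$ its normalized discounted state occupancy. The goal is to maximize $\mathcal V^\pi(\nu)$, with guarantees that depend on moments of the features $\Phi(s,a)$ and not on their maximum.

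**Policy parameterization.** With $F(s)=\max_an(s,a)$, we use
$$
\pi_W(a|s)\propto\exp\big(\langle W,\Phi(s,a)\rangle/F(s)\big).
$$
Normalization is harmless for the actor, because it compares actions within one state.

### 3.2 Steered Natural Actor-Critic Algorithm

> **Algorithm 2: Steered NAC**
>
> Set $W(1)=0$. For $k=1,\dots,K$, with $\pi_k=\pi_{W(k)}$:
>
> 1. Draw $T$ fresh iid transitions of the state-action chain under $\pi_k$, started from its stationary law $\mu^{\pi_k}$.
> 2. Run Algorithm 1 as in Theorem 2, with failure probability $\delta/K$, to obtain $\hat\Theta_k$.
> 3. Set $W(k+1)=W(k)+\alpha\hat\Theta_k$.

### 3.3 Finite-Time Bounds for Steered Natural Actor-Critic

**Assumption 4 (Uniform moments and concentrability).** For every $W$, the state-action process under $\pi_W$ satisfies Assumptions 1 and 3 with the same $p,u,\rho$. Moreover, $\mathsf d^\star(s)\pi^\star(a|s)\le C_{\mathsf{conc}}\,\mu^{\pi_W}(s,a)$ for all $(s,a)$.

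**Theorem 3 (Finite-time bound for Steered NAC).** Let $\bar F=\sum_s\mathsf d^\star(s)F(s)$ and $\alpha=\rho^{-1}\sqrt{2\log|\mathbb A|/K}$. Under Assumption 4, with probability at least $1-\delta$,
$$
\frac1K\sum_{k=1}^K\big(\mathcal V^{\pi^\star}(\nu)-\mathcal V^{\pi_k}(\nu)\big)\le\frac{\rho\bar F}{1-\gamma}\sqrt{\frac{2\log|\mathbb A|}K}+\frac{14}{1-\gamma}\sqrt{C_{\mathsf{conc}}\bar F\rho\,\varepsilon_T(\delta/K)} .
$$

Hence $KT=\tilde{\mathcal O}(\varepsilon^{-4-2/p})$ samples suffice for error $\varepsilon$. The proof is in Appendix B.

## 4 Lower Bounds

The results of this section are proved in Appendix C.

**(1) Semi-gradient methods.** A *semi-gradient method* is any estimator, possibly randomized, that sees the data only through the random functions $g_1(\cdot),\dots,g_T(\cdot)$. This class contains TD learning, LSTD, and Robust TD learning with arbitrary radii and step-sizes. It also contains coordinatewise clipping, momentum, and every robust mean estimator applied to semi-gradients.

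**Theorem 4 (Exact moment threshold).** Let $p,\gamma\in(0,1)$, and consider iid sampling.

**a)** For every $\ell<1+1/p$, there are two MRPs that satisfy Assumptions 1 and 3 and have the following properties:

- They share a uniformly ergodic chain and a scalar feature $\Phi\ge1$ with $\mathbb E_\mu\Phi^{\max\{\ell,2\}}<\infty$.
- Their value functions are $\Phi$ and $-\Phi$.
- The random function $g_t(\cdot)$ has the same law under both.

Consequently, for every $T$, every semi-gradient method has $\mathcal E\ge1$ with probability at least $1/2$ on one of them.

**b)** If Assumptions 1 and 3 hold and $\mathbb E_\mu\|\Phi\|^{1+1/p}<\infty$, then any minimizer of $\|\sum_{t\le T}g_t(\Theta)\|$ over $B_2(0,\rho)$ satisfies $\mathcal E\to0$ almost surely.

Thus even features of finite variance do not suffice for semi-gradient methods. As the rewards get heavier, the required moment $1+1/p$ tends to infinity, while the moment $1+p$ needed by Steered LSTD tends to one.

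**(2) Fixed eligibility vectors.** A natural repair is to use $\psi(\Phi_t)e_t(\Theta)$ for a bounded map $\psi$, such as a clipped or normalized feature vector. We say that $\psi$ is *blind* on a realizable MRP with $\mathcal V\neq0$ if
$$
\mathbb E[\psi(\Phi_t)e_t(\Theta)]=0\qquad\text{for all }\Theta\in\mathbb R\Theta^\star .
$$
Taking $\Theta=0$ gives $\mathbb E[\psi(\Phi_t)R_t]=0$. Negating all rewards then negates $\mathcal V$ but leaves the mean update unchanged at every $\Theta\in\mathbb R^d$.

**Theorem 5 (Failure of normalization).** Let $\gamma\in(0,1)$ and $d=2$.

**a)** For every $p\in(0,1)$, there is a single uniformly ergodic MRP satisfying Assumptions 1 and 3 on which every bounded map of the form $\psi(\phi)=w(\|\phi\|)\phi$ is blind.

**b)** Every bounded map $\psi:\mathbb R^2\to\mathbb R^N$, for any finite $N$, is blind on some finite, irreducible and aperiodic MRP.

Part (a) covers all clipping radii at once, so letting the radius grow does not restore the mean update. Part (b) explains why the bounded vectors $z_t$ in Algorithm 1 depend on past data.

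**(3) Arbitrary estimators.**

**Theorem 6 (Minimax lower bound).** Let $u\ge(6\rho)^{1+p}$, $\delta<1/24$, $\lambda_0\in[0,1)$ and $\varepsilon_T(\delta)\le\rho$. For every estimator based on $T$ iid transitions, there is an MRP satisfying Assumptions 1 and 3, with $\lambda_{\min}\ge\lambda_0$, on which
$$
\mathcal E\ge\min\Big\{\frac{\rho\,\varepsilon_T(\delta)}{24},\ \frac{\varepsilon_T(\delta)^2}{576\,\lambda_0}\Big\}
$$
holds with probability greater than $\delta$.

This matches Theorem 2. With $\delta=1/25$, it also matches the iid case of Theorem 1. Optimality is over the class defined by Assumptions 1 and 3. We do not claim it for the smaller class of [1], where the moment bound holds state by state.

## 5 Conclusion

When heavy tails come from the state, forming the semi-gradient can destroy the information needed for value prediction, and no fixed normalization of the features repairs the TD equations. Stationarity still yields the first-moment inequality (3). Steering the eligibility vectors with it attains the minimax rate. It remains open whether this rate is attainable from iid transitions with $\mathcal O(d)$ memory.

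## References

[1] S. Cayci and A. Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. arXiv:2306.11455, 2023.

[2] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

[3] P. R. Jelenković and J. Tan. Is ALOHA causing power law delays? *International Teletraffic Congress*, 2007.

[4] J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

[5] W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.

[6] J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

[7] J. Huang, H. Zhong, L. Wang and L. F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation. arXiv:2306.06836, 2023.

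[8] J. Zhu, R. Wan, Z. Qi, S. Luo and C. Shi. Robust offline reinforcement learning with heavy-tailed rewards. arXiv:2310.18715, 2023.

[9] I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

[10] A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

[11] S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.

[12] B. S. So and D. W. Shin. Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 1999.

[13] A. Zanette and M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786, 2022.

[14] M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

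[15] H. van Hasselt et al. Expected eligibility traces. *AAAI*, 2021.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[17] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Information Theory*, 2013.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[19] J. Broome. The two-envelope paradox. *Analysis*, 1995.

[20] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[21] A. Agarwal, S. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

## A Proofs for Steered LSTD

Let $\mathbb E_t$ denote expectation given the first $t-1$ transitions. Both proofs use the following bounds for sums with little or no outward drift.

**Lemma 2.** Let $\xi_t$ be a Euclidean random vector determined by the first $t$ transitions, and let $S_t=\xi_1+\dots+\xi_t$ with $S_0=0$.

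**a)** If $\langle S_{t-1},\mathbb E_t\xi_t\rangle\le0$ and $\mathbb E\|\xi_t\|^q\le u$ for all $t$, then $\mathbb E\|S_T\|\le3(uT)^{1/q}$.

**b)** Suppose that $\|\xi_t\|\le b$, $\mathbb E_t\|\xi_t\|^2\le v$ and $\langle S_{t-1},\mathbb E_t\xi_t\rangle\le\beta_t\|S_{t-1}\|$, for constants $b>0$ and $v,\beta_t\ge0$. Then, with probability at least $1-2e^{-L}$,
$$
\|S_T\|\le\sum_{t=1}^T\beta_t+\frac{Tv}b+Lb .
$$

*Proof.* (a) Let $c=(uT)^{1/q}$ and $h(s)=\sqrt{c^2+\|s\|^2}$. This function is 1-Lipschitz and $\nabla^2h\preceq I/c$, so
$$
h(s+\xi)-h(s)-\frac{\langle s,\xi\rangle}{h(s)}\le\min\Big\{\frac{\|\xi\|^2}{2c},\,2\|\xi\|\Big\}\le2c^{-p}\|\xi\|^q .
$$
Taking expectations and summing gives $\mathbb Eh(S_T)\le c+2Tuc^{-p}=3c$.

(b) By scaling, assume $b=1$. Let $h(s)=\cosh\|s\|$. Its gradient is $s\sinh\|s\|/\|s\|$. Its Hessian has eigenvalues $\cosh\|s\|$ and $\sinh\|s\|/\|s\|$, so $\nabla^2h\preceq hI$.

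For $\|\xi\|\le1$ and $\theta\in[0,1]$, we have $h(s+\theta\xi)\le e^\theta h(s)$. Since $\int_0^1(1-\theta)e^\theta d\theta<1$, Taylor's formula yields
$$
\mathbb E_th(S_t)\le(1+\beta_t+v)\,h(S_{t-1}).
$$
Thus $\mathbb Eh(S_T)\le\exp(\sum_t\beta_t+Tv)$. Markov's inequality and $\cosh x\ge e^x/2$ finish the proof. ∎

The vector $z_t$ depends only on the past and on $X_t$. The Bellman equation therefore gives, under either sampling model,
$$
\mathbb E_t[z_te_t(\Theta^\star)]=0. \tag{5}
$$
Under iid sampling, $X_t$ and $X_t'$ both have law $\mu$ given the past. Hence (3) gives
$$
\langle Z_t,\mathbb E_tD_t\rangle\le0. \tag{6}
$$

**Proof of Theorem 1.** Here $\chi_t=1$. Put $c=(uT)^{1/q}$. We bound the three terms in (4).

*The noise term.* By (2), (5) and Lemma 2(a), $\mathbb E\|G(\Theta^\star)\|\le3c$.

*The discrepancy.* Under iid sampling, (2), (6) and Lemma 2(a) give $\rho\,\mathbb E\|Z_{T+1}\|\le3c$.

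Under Markovian sampling we argue pathwise. Since $\Phi_t'=\Phi_{t+1}$ and $Z_t=Z_{t+1}-D_t$, (2) and (3) give
$$
\langle Z_t,D_t\rangle\le\gamma\big(\|Z_{t+1}\Phi_{t+1}\|-\|Z_t\Phi_t\|\big)+M_t^2/\rho^2 .
$$
Let $Q=\rho^{-1}(\sum_{t\le T}M_t^2)^{1/2}$, and note that $\|\Phi_{T+1}\|\le Q$. Telescoping,
$$
\|Z_{T+1}\|^2=\sum_{t\le T}\big(2\langle Z_t,D_t\rangle+\|D_t\|^2\big)\le2Q\|Z_{T+1}\|+3Q^2 .
$$
Hence $\rho\|Z_{T+1}\|\le3\rho Q\le3(\sum_tM_t^q)^{1/q}$. By Jensen's inequality, $\rho\,\mathbb E\|Z_{T+1}\|\le3c$ again.

*The term $H$.* The matrix $Y_t=\rho\Lambda_t$ is a function of $X_t$, and $\mathbb E\|Y_t\|^q\le2^{-q}u$. Split it according to whether $\|Y_t\|\le b/2$.

The small part has second moment at most $ub^{1-p}/4$. Summing covariances entry by entry and using the definition of $\tau$, its centered sum has second moment at most $\tau Tub^{1-p}/4$. The large part has first moment at most $ub^{-p}/2$. With $b=(uT/\tau)^{1/q}$, we obtain
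$$
\rho\,\mathbb E\|H\|\le\tfrac12\sqrt{\tau Tub^{1-p}}+Tub^{-p}=\tfrac32\tau^{p/q}c .
$$

Substituting the three bounds into (4) gives
$$
\mathbb E\|\Lambda\Delta\|\le\Big(\frac{12}{1-\gamma}+3\tau^{p/q}\Big)\frac cT ,
$$
and (1) completes the proof. ∎

**Proof of Theorem 2.** By Assumption 1 and independence,
$$
\mathbb E_t[M_t(1-\chi_t)]\le ub_t^{-p}=:\beta_t,\qquad \mathbb E_t[M_t^2\chi_t]\le ub_T^{1-p}=:v .
$$
Since $\sum_{t\le T}t^{-p/q}\le qT^{1/q}$, we have $\sum_t\beta_t\le2Lb_T$. Also $Tv/b_T=Lb_T$.

Apply Lemma 2(b), with $b=b_T$, to $\xi_t=\chi_tz_te_t(\Theta^\star)$ and to $\xi_t=\rho\chi_tD_t$. By (2), clipping changes each conditional mean by at most $\beta_t$ in norm, so (5) and (6) give the drift condition. Each of the bounds
$$
\|G(\Theta^\star)\|\le4Lb_T,\qquad \rho\|Z_{T+1}\|\le4Lb_T
$$
therefore fails with probability at most $\delta/3$.

Next apply Lemma 2(b) to $\xi_t=\rho(\chi_t\Lambda_t-\mathbb E[\chi_t\Lambda_t])$. These increments have zero mean, norm at most $b_T$ and second moment at most $v$. Their sum has norm at most $2Lb_T$, except with probability at most $\delta/3$. Moreover,
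$$
\rho\sum_t\|\mathbb E[\chi_t\Lambda_t]-\Lambda\|\le\tfrac12\sum_t\beta_t\le Lb_T ,
$$
so $\rho\|H\|\le3Lb_T$ on that event.

By (4) and a union bound, with probability at least $1-\delta$,
$$
\|\Lambda\Delta\|\le\frac{22Lb_T}{(1-\gamma)T}=22\,\varepsilon_T(\delta).
$$
Both claims now follow from (1). ∎

## B Proofs for Steered Natural Actor-Critic

**Proof of Theorem 3.** We follow the standard reduction to exponential weights [21]. Apply Theorem 2 conditionally at each iteration. With probability at least $1-\delta$, every critic then has error at most $\bar{\mathcal E}=44\rho\,\varepsilon_T(\delta/K)$ under its own stationary law.

The performance difference lemma [20] states that
$$
(1-\gamma)\big(\mathcal V^{\pi^\star}(\nu)-\mathcal V^{\pi_k}(\nu)\big)=\sum_{s,a}\mathsf d^\star(s)\big(\pi^\star(a|s)-\pi_k(a|s)\big)\mathcal Q^{\pi_k}(s,a), \tag{7}
$$
where $\mathcal Q^{\pi_k}$ is the value function of the state-action process.

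Summing the inequality in Assumption 4 over $a$ gives $\mathsf d^\star(s)\le C_{\mathsf{conc}}\mu^{\pi_k}(s)$. Since $\mu^{\pi_k}(s,a)=\mu^{\pi_k}(s)\pi_k(a|s)$, both $\omega=\mathsf d^\star\otimes\pi^\star$ and $\omega=\mathsf d^\star\otimes\pi_k$ satisfy $\omega\le C_{\mathsf{conc}}\mu^{\pi_k}$. Both also satisfy $\mathbb E_\omega n\le\bar F$. By Cauchy–Schwarz,
$$
\mathbb E_\omega\big|f_{\hat\Theta_k}-\mathcal Q^{\pi_k}\big|\le\sqrt{\bar FC_{\mathsf{conc}}\bar{\mathcal E}} .
$$
Replacing $\mathcal Q^{\pi_k}$ by $f_{\hat\Theta_k}$ in (7) thus costs at most twice this quantity.

For fixed $s$, the sequence $\pi_k(\cdot|s)$ is the exponential weights rule for the gains $f_{\hat\Theta_k}(s,\cdot)/F(s)\in[-\rho,\rho]$. Hoeffding's lemma, applied to the logarithm of the normalizing constant, gives
$$
\sum_{k,a}\big(\pi^\star(a|s)-\pi_k(a|s)\big)f_{\hat\Theta_k}(s,a)\le F(s)\Big(\frac{\log|\mathbb A|}\alpha+\frac{\alpha K\rho^2}2\Big)=F(s)\rho\sqrt{2K\log|\mathbb A|} .
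$$
Average over $\mathsf d^\star$, divide by $(1-\gamma)K$, and use $2\sqrt{44}<14$. ∎

## C Proofs of the Lower Bounds

**Proof of Theorem 4.** (a) *The chain.* Choose $\kappa$ with $\max\{\ell,2\}<\kappa<1+1/p$, and let $a=\gamma^\kappa$. From state $k\in\{0,1,\dots\}$, the chain climbs to $k+1$ with probability $a$ and otherwise resets to $0$. It is uniformly ergodic, with $\mu(k)=(1-a)a^k$.

Let $\Phi(k)=\gamma^{-k}$, which has all moments of order below $\kappa$. The mean reward that makes $\mathcal V=\Phi$ is
$$
r_k=\Phi(k)-\gamma(\mathcal P\Phi)(k)=(1-a)(\gamma^{-k}-\gamma).
$$

*The rewards.* Define
$$
y_k=(1+a)a^{-k-1}\sum_{j<k}a^j\Phi(j)r_j .
$$
Then $y_0=0$ and $ay_{k+1}-y_k=(1+a)\Phi(k)r_k/a$. On a reset, let $R=0$. On a climb from $k$, let
$$
R\,\Phi(k)=\begin{cases}y_{k+1}&\text{with probability }a/(1+a),\\-y_k&\text{with probability }1/(1+a).\end{cases}
$$
This gives
$$
\mathbb E[R\mid X=k]=\frac{a(ay_{k+1}-y_k)}{(1+a)\Phi(k)}=r_k ,
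$$
so $\mathcal V=\Phi$. The second MRP has reward $-R$ and value function $-\Phi$.

*The moment condition.* Since $a^j\Phi(j)r_j\le\gamma^{(\kappa-2)j}$ is summable, $y_k=\mathcal O(a^{-k})$. Hence $|R|=\mathcal O(\gamma^{-(\kappa-1)k})$ at state $k$, and
$$
\mathbb E|R|^q\le C\sum_k\gamma^{(\kappa-q(\kappa-1))k}=C\sum_k\gamma^{(q-\kappa p)k}<\infty ,
$$
because $\kappa<q/p$. Assumptions 1 and 3 thus hold with $\rho=1$ and a common $u$.

*The law of the semi-gradient.* On a reset from $k$, we have $g(\Theta)=-\Theta\,\Phi(k)(\Phi(k)-\gamma)$ in both MRPs. On a climb, $\gamma\Phi(X')=\Phi(X)$, so $g$ is the constant function $R\,\Phi(X)$.

For each $k\ge0$, the outcome $+y_{k+1}$ from state $k$ has probability $\mu(k)a^2/(1+a)$. The outcome $-y_{k+1}$ from state $k+1$ has probability $\mu(k+1)a/(1+a)$, which is the same number. The only remaining outcome is $-y_0=0$. Negating the reward therefore preserves the law of $g(\cdot)$.

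The output $\hat\Theta$ of a semi-gradient method thus has the same law under both MRPs. The two errors are $(\hat\Theta\mp1)^2\,\mathbb E_\mu\Phi\ge(\hat\Theta\mp1)^2$. One of the events $\{\hat\Theta\le0\}$ and $\{\hat\Theta\ge0\}$ has probability at least $1/2$, which proves the claim.

(b) By Hölder's inequality, $R_t\Phi_t$ is integrable. Since $1+1/p\ge2$, so is $\Phi_t(\Phi_t-\gamma\Phi_t')^\top$. By the strong law, $T^{-1}\sum_tg_t$ converges uniformly on the ball to its mean $\bar g$. As $\bar g(\Theta^\star)=0$, the value of $\bar g$ at the minimizer tends to zero.

Finally, with $h=f_\Theta-\mathcal V$, stationarity and Cauchy–Schwarz give
$$
2\rho\|\bar g(\Theta)\|\ge\langle\bar g(\Theta),\Theta^\star-\Theta\rangle=\mathbb E[h(X)(h(X)-\gamma h(X'))]\ge(1-\gamma)\mathcal E(\Theta). \qquad∎
$$

**Proof of Theorem 5.** In both parts we take $R=\mathcal V(X)-\gamma\mathcal V(X')$ for a prescribed integrable function $\mathcal V=f_{\Theta^\star}$, which is then the value function. Since $e_t(s\Theta^\star)=(1-s)R_t$, it suffices to arrange that $\mathbb E[\psi(\Phi(X))R]=0$.

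(a) Let $c=2/\gamma$, and choose a positive integer $j$ with $2j/(j+1)>q$. Define $a,a_0\in(0,1)$ by
$$
1-a=a^{j+1}c^{2j},\qquad 1-a_0=a_0\sum_{k=0}^j(ac^2)^k. \tag{8}
$$
The first equation gives $a<c^{-2j/(j+1)}$, so $ac^q<1$.

The states are $o$ and $k^\uparrow,k^\downarrow$ for $k\ge0$, with the following transitions:

- From $o$, the chain moves to $o$, $0^\uparrow$ or $0^\downarrow$ with probabilities $1/2$, $a_0/2$ and $(1-a_0)/2$.
- From $k^\uparrow$, it moves to $(k+1)^\uparrow$ with probability $a$, and otherwise to $(k+1)^\downarrow$.
- From $k^\downarrow$, it moves to $o$.

From any state, the chain is at $o$ after two steps with probability at least $\min\{1-a,1/4\}$. It is therefore uniformly ergodic. In units of $\mu(o)/2$, the stationary masses are $a_0a^k$ at $k^\uparrow$, $1-a_0$ at $0^\downarrow$, and $a_0a^{k-1}(1-a)$ at $k^\downarrow$ for $k\ge1$.

Set $\mathcal V(o)=0$ and $\mathcal V(k^\uparrow)=\mathcal V(k^\downarrow)=c^k$. Then $\mathcal V(X)R$ equals $-c^{2k}$ at $k^\uparrow$ and $c^{2k}$ at $k^\downarrow$. Partition the states other than $o$ into the shells
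$$
\mathcal S_0=\{0^\downarrow,0^\uparrow,1^\uparrow,\dots,j^\uparrow\},\qquad \mathcal S_k=\{k^\downarrow,(k+j)^\uparrow\}\quad(k\ge1).
$$
The equations (8) say precisely that
$$
\mathbb E\big[\mathcal V(X)R\,\mathbf 1\{X\in\mathcal S_k\}\big]=0\qquad\text{for every }k\ge0. \tag{9}
$$

Now augment the state by a uniform sign $\sigma$, drawn afresh at each step. Set $\Phi=0$ at $o$, and
$$
\Phi=\Big(\mathcal V,\ \sigma\sqrt{c^{2(k+j)}-\mathcal V^2}\Big)\quad\text{on }\mathcal S_k .
$$
Then $\Theta^\star=(1,0)$, and $\|\Phi\|=c^{k+j}$ on $\mathcal S_k$. Since $\mu(\mathcal S_k)=\mathcal O(a^k)$ and $ac^q<1$, Assumption 1 holds.

If $w(\|\phi\|)\phi$ is bounded, then $w(\|\Phi\|)\Phi R$ is integrable, so its mean can be computed shell by shell. The weight is constant on each shell. The first coordinate vanishes by (9), and the second by the symmetry of $\sigma$.

(b) For a unit vector $\theta$, let $U_\theta=\{\phi\in\mathbb R^2:\langle\theta,\phi\rangle\ne0\}$. Let $\mathcal K_\theta\subset\mathbb R^N$ be the set of vectors
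$$
\mathbb E\big[\psi(\phi)\langle\theta,\phi-\gamma\phi'\rangle\big],
$$
where the law of $(\phi,\phi')$ ranges over finitely supported laws on $U_\theta^2$ with equal marginals. This set is convex.

*Case 1: for some $\theta$, the origin is in the relative interior of $\mathcal K_\theta$.* Choose finitely many points of $\mathcal K_\theta$ whose convex hull is a neighborhood of $0$ in $\operatorname{span}\mathcal K_\theta$. Let $\mathbb X$ be the finite set of feature vectors used by their laws.

The uniform law on $\mathbb X^2$ gives some $y\in\mathcal K_\theta$, and $-\epsilon y$ lies in the hull for small $\epsilon>0$. Mixing the corresponding laws gives a law with full support on $\mathbb X^2$, equal marginals and value $0$. This is the stationary transition law of an irreducible and aperiodic chain. Taking $\Phi(\phi)=\phi$ and $\Theta^\star=\theta$ proves the claim.

*Case 2: there is no such $\theta$.* We derive a contradiction. For each $\theta$, proper separation gives $w_\theta\in\mathbb R^N$ such that $\langle w_\theta,\cdot\rangle$ is nonnegative on $\mathcal K_\theta$ and not identically zero there. Put $h_\theta=\langle w_\theta,\psi\rangle$, scaled so that $\sup_{U_\theta}|h_\theta|=1$. Point masses at $(\phi,\phi)$ show that
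$$
h_\theta(\phi)\langle\theta,\phi\rangle\ge0\qquad\text{for all }\phi. \tag{10}
$$

Pick $\phi_1\in U_\theta$ with $|h_\theta(\phi_1)|\ge1/2$. Consider any $\phi$ in the half-plane where $s=\langle\theta,\phi\rangle/\langle\theta,\phi_1\rangle\ge2/\gamma$. The uniform law on $\{(\phi_1,\phi),(\phi,\phi_1)\}$, together with (10), gives
$$
|h_\theta(\phi_1)|(1-\gamma s)+|h_\theta(\phi)|(s-\gamma)\ge0 .
$$
Hence $|h_\theta(\phi)|\ge\gamma/4$.

If $\theta'\ne\pm\theta$, this half-plane contains a point at which $\langle\theta,\cdot\rangle$ and $\langle\theta',\cdot\rangle$ have opposite signs. By (10), $h_\theta$ and $h_{\theta'}$ differ by at least $\gamma/4$ there.

All the $h_\theta$ lie in one finite-dimensional space of bounded functions on $\mathbb R^2\setminus\{0\}$. On this space, the supremum norm is equivalent to the maximum over some finite set of nonzero points. That set lies in $U_\theta$ for all but finitely many $\theta$. We thus obtain an infinite, bounded, $\gamma/4$-separated subset of a finite-dimensional normed space, which is impossible. ∎

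**Proof of Theorem 6.** Write $\varepsilon=\varepsilon_T(\delta)$. The hypotheses imply $L\le T$. Set
$$
\lambda=\max\Big\{\lambda_0,\frac\varepsilon{24\rho}\Big\},\qquad v=\frac\varepsilon{24\lambda}\le\rho,\qquad B=\frac12\Big(\frac{uT}L\Big)^{1/q}\ge3\rho .
$$
Take $\mathbb X=\{0,1\}$, $\Phi(x)=x$, $\mu(1)=\lambda$ and $\mathcal P=\gamma I+(1-\gamma)\mathbf 1\mu$. Then $\lambda_{\min}=\lambda$.

The value functions $\pm v\Phi$ have mean rewards $\pm r$, where
$$
r=(1-\gamma)v\big((1+\gamma)\Phi-\gamma\lambda\big).
$$
Thus $|r|\le2\rho\le B$ and $\mathbb E_\mu|r|\le3(1-\gamma)v\lambda$. Given $X$, and independently of $X'$, let $R=\pm B\operatorname{sign}r(X)$ with probability $|r(X)|/B$, and let $R=0$ otherwise. Then
$$
\mathbb P(R\ne0)\le\frac{(1-\gamma)\varepsilon}{8B}=\frac L{4T},\qquad \mathbb E|R|^q\le2^{-q}u .
$$
Since $3\rho\le u^{1/q}/2$, Minkowski's inequality gives Assumption 1.

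The two laws of the data agree on the event that all $T$ rewards are zero. This event has probability at least
$$
\Big(1-\frac L{4T}\Big)^T\ge e^{-L/2}=\sqrt{\delta/6}>2\delta .
$$
Every estimate of $\mathcal V(1)$ is at distance at least $v$ from one of $\pm v$. Under one of the two MRPs, with probability greater than $\delta$, the error is therefore at least
$$
\lambda v^2=\frac{\varepsilon^2}{576\lambda}=\min\Big\{\frac{\rho\varepsilon}{24},\ \frac{\varepsilon^2}{576\lambda_0}\Big\}. \qquad∎
$$
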